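# Bipower Variation as a Loss for Reinforcement Learning with Flexible Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean-Square Bipower Variation Error (MSBVE) is a jump-robust loss for fitting value functions in continuous-time reinforcement learning. Within a fixed smooth family, its minimizers approach those of the continuous quadratic variation. We ask whether this survives when the family is enriched as the time step $\Delta$ shrinks, and show that it does not. For an elliptic jump diffusion, the least MSBVE among $\Lambda$-Lipschitz functions within uniform distance $\epsilon$ of a given smooth function has exact order $(\log R)/R$, where $R=\min(\epsilon/\sqrt\Delta,\Lambda)$. Thus every candidate can be approximated with vanishing loss, and a single vanishing correction can steer the fitted parameter to any prescribed value. Multipower, minimum and median variations collapse as well. Consistency is restored, with no spatial regularity, if the corrections change by $o(\sqrt\Delta)$ per time step or if a Huber loss is used.

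## 1 Introduction

Reinforcement learning (RL) methods often evaluate a policy by minimizing a loss over candidate value functions, called critics. In continuous time, the loss is computed from increments of the critic along a sampled path. Doya (2000) used squared temporal differences. Jia and Zhou (2022) showed that, for diffusions, this amounts to minimizing the expected quadratic variation of the critic.

Jumps in the state add a term to the quadratic variation. To remove it, Jiang, Kim, Quintos and Wang (2024) replaced squares by products of adjacent absolute increments, following Barndorff-Nielsen and Shephard (2004). For a fixed smooth parametric family, they showed that limits of minimizers of this loss, the MSBVE, minimize the continuous part of the quadratic variation.

However, bipower variation was designed to measure a given process. When it serves as a loss, the learner chooses the process being measured. Since the loss ignores isolated jumps, a natural question arises: *can a critic pass off the diffusion itself as a sequence of jumps?* A critic with memory could repeat every second value. A value function sees only the current time and state, and cannot tell whether it has just moved.

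In this paper, we show that a memoryless critic can nevertheless do so, and we determine how much flexibility it needs. We construct critics that are uniformly close to any given smooth function and have loss $O((\log R)/R)$. We prove a matching lower bound in every dimension. We then give two conditions under which the minimizers keep their intended limit. All results concern the population loss, so the failure is not overfitting and persists on held-out paths.

Several earlier works are related. Kolokolov and Renò (2024) showed that zero returns bias multipower variation downward, and our construction exploits this effect. Li and Mykland (2007) and Rosenbaum (2009) studied volatility estimation under rounding. In those papers the distortion is given rather than optimized. Gao, Li and Zhou (2024) and Mou (2026) treat jumps and general function approximation, respectively, with other learning criteria. The closest mathematical precedent is the work of Nguyen (2011) and Antonucci, Gobbino, Migliorini and Picenni (2020) on a nonconvex approximation of Sobolev norms. There, static staircases lower the $\Gamma$-limit to a positive fraction of the pointwise limit. For the MSBVE, static staircases gain nothing, while moving staircases lower the $\Gamma$-limit to zero. To our knowledge, neither this collapse nor its rate was known.

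Section 2 describes the model. Section 3 states the results, and Section 4 applies them to a linear value function. Section 5 concludes. The proofs are in Appendix A.

## 2 Model Setup

Under a fixed policy, the state $X_t\in\mathbb R^d$ satisfies
$$
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+L(t,X_{t-})\,dN_t,\qquad X_0=x_0,\quad 0\le t\le T,
$$
where $W$ is a Brownian motion.

**Assumption 1.** *The coefficients $b$ and $\sigma$ are bounded and Lipschitz in $(t,x)$. The function $L$ is continuous, with $|L(t,x)|\le C(1+|x|)$. The process $N$ is Poisson with rate $\lambda\ge0$ and is independent of $W$.*

**Assumption 2.** *The matrix $a=\sigma\sigma^\top$ is uniformly positive definite.*

Assumption 1 includes the case without jumps. Assumption 2 is not needed for the construction in Theorem 1.

A *critic* is a Borel function $J:[0,T]\times\mathbb R^d\to\mathbb R$. Let $\Delta=T/n$, $t_i=i\Delta$ and
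$$
\delta_i(J)=J(t_{i+1},X_{t_{i+1}})-J(t_i,X_{t_i}),\qquad 0\le i<n.
$$
The loss of Jiang et al. (2024) and its extension to $k$ lags are
$$
\mathrm{MSBVE}_\Delta(J)=E\sum_{i=1}^{n-1}|\delta_{i-1}(J)\,\delta_i(J)|,\qquad
B^k_\Delta(J)=E\sum_{0<j-i\le k}|\delta_i(J)\,\delta_j(J)|.
$$
Thus $B^1_\Delta=\mathrm{MSBVE}_\Delta$. We measure change over one time step by
$$
\mathrm{osc}_\Delta(g)=\max_i\sup_x|g(t_{i+1},x)-g(t_i,x)|.
$$

A critic $u\in C^{1,2}$ is *regular* if its spatial derivatives $\nabla u$ and $\nabla^2u$ are bounded and $|\partial_tu|\le C(1+|x|)$. Its expected continuous quadratic variation is
$$
\mathrm{QV}(u)=E\int_0^T|\sigma^\top\nabla u|^2(t,X_t)\,dt.
$$
A minimizer of QV need not be the true value function (Jia and Zhou, 2022). We take QV as the target because it is the quantity that the MSBVE is meant to recover.

Positive constants $c,C$ may change from line to line. They may depend on the model, on $k$ and on the regular critics involved, but not on $\Delta,\epsilon,\Lambda$ or $R$.

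## 3 Theoretical Analysis of the Losses

### 3.1 Fixed Smooth Critics

We first recall the classical situation. For a fixed regular $u$,
$$
\lim_{\Delta\to0}\mathrm{MSBVE}_\Delta(u)=\frac2\pi\,\mathrm{QV}(u).\tag{1}
$$
This limit underlies Theorem 2 of Jiang et al. (2024). To extend their conclusion to growing families, one needs the right side of (1) to remain a lower bound along sequences $J_\Delta\to u$.

### 3.2 Flexible Critics

No positive lower bound holds along all such sequences.

**Theorem 1.** *Suppose Assumption 1 holds. Let $u$ be regular and $k\ge1$. There are constants $C,R_0$ such that, whenever $R_0\le R\le\Delta^{-1/2}$, some $g\in C^{1,2}$ satisfies*
$$
\|g\|_\infty\le R\sqrt\Delta,\quad \|\nabla(u+g)\|_\infty\le R,\quad
\mathrm{osc}_\Delta(g)\le C\sqrt{\Delta\log R},\quad g(T,\cdot)=0,\tag{2}
$$
*and*
$$
B^k_\Delta(u+g)\le C\,\frac{\log R}{R}.
$$
*If $u$ is $C^\infty$, so is $g$.*

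The construction adds a deterministic triangular wave to $u$ and rounds the sum to a grid. The wave moves faster than the diffusion, but needs several time steps to cross one cell of the grid. The rounded process therefore moves mostly by isolated jumps. The main costs arise when the wave turns around and when the process lands on a steep part of the smoothed rounding function.

Take $R=\Delta^{-1/4}$, approximate by smooth compactly supported functions, and use a diagonal argument. It follows that *every continuous critic is a locally uniform limit of smooth critics whose MSBVE tends to zero*. In other words, the $\Gamma$-limit of the loss for locally uniform convergence is identically zero.

Theorem 1 also covers the losses with summands
$$
\prod_{l=0}^k|\delta_{i+l}|^{2/(k+1)},\qquad
\min(|\delta_i|,|\delta_{i+1}|)^2,\qquad
\mathrm{med}(|\delta_i|,|\delta_{i+1}|,|\delta_{i+2}|)^2 .
$$
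Each is at most the largest product of two distinct absolute increments in its window. The last two define the MinRV and MedRV of Andersen, Dobrev and Schaumburg (2012).

Our main result is that, for the MSBVE, the construction is optimal, including its logarithm. Let $\mathcal C(u,\epsilon,\Lambda)$ be the set of critics with $\|J-u\|_\infty\le\epsilon$ such that $J(t,\cdot)$ is $\Lambda$-Lipschitz for every $t$. The value $\Lambda=\infty$ imposes no regularity.

**Theorem 2.** *Suppose Assumptions 1–2 hold. Let $u$ be regular with $\nabla u\not\equiv0$. There are positive constants $c,C,\epsilon_0,R_0$ such that, if $\epsilon\le\epsilon_0$ and $R:=\min(\epsilon/\sqrt\Delta,\Lambda)\ge R_0$, then*
$$
c\,\frac{\log R}{R}\ \le\ \inf_{J\in\mathcal C(u,\epsilon,\Lambda)}\mathrm{MSBVE}_\Delta(J)\ \le\ C\,\frac{\log R}{R}.
$$

For $\epsilon\le\epsilon_0$, the loss therefore collapses exactly when both $\epsilon/\sqrt\Delta$ and $\Lambda$ diverge. For fixed $\epsilon$ and no Lipschitz constraint, its minimum has order $\sqrt\Delta\log(1/\Delta)$. A large fixed Lipschitz bound prevents complete collapse, but leaves only a fraction of order $(\log\Lambda)/\Lambda$ of the value in (1).

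The lower bound starts from an elementary observation. Deleting the $i$th observation changes the sum of squared increments by exactly $2\delta_{i-1}\delta_i$. Bipower variation therefore controls the sensitivity of that sum to each observed state. Identity (11) turns this into a quantitative bound.

### 3.3 Restoring Consistency

The construction uses fast dependence on time and the nonconvexity of the loss. We show that the problem can be repaired at either point. Let
$$
\psi_\tau(y)=\begin{cases}y^2,&|y|\le\tau,\\ 2\tau|y|-\tau^2,&|y|>\tau,\end{cases}
\qquad
\mathrm H_\Delta(J)=E\sum_{i=0}^{n-1}\psi_{\tau_\Delta}(\delta_i(J)),
$$
where $\psi_\tau$ is the function of Huber (1964), $\tau_\Delta\to0$ and $\tau_\Delta/\sqrt\Delta\to\infty$.

**Theorem 3.** *Suppose Assumptions 1–2 hold. Let $u$ be regular, and let the critics $J_\Delta$ converge to $u$ locally uniformly.*

*(a) If $\max_i|J_\Delta(t_{i+1},x)-J_\Delta(t_i,x)|=o(\sqrt\Delta)$ locally uniformly in $x$, then*
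$$
\liminf_{\Delta\to0}\mathrm{MSBVE}_\Delta(J_\Delta)\ge\frac2\pi\mathrm{QV}(u).
$$

*(b) With no further condition, $\liminf_{\Delta\to0}\mathrm H_\Delta(J_\Delta)\ge\mathrm{QV}(u)=\lim_{\Delta\to0}\mathrm H_\Delta(u)$.*

Now let $\{J^\theta:\theta\in\Theta\}$ be regular critics, where $\Theta$ is a compact subset of a Euclidean space and $J^\theta,\partial_tJ^\theta$ are continuous in $(\theta,t,x)$. Let $\mathcal G_\Delta$ be any set of Borel corrections that contains $0$ and satisfies $\sup_{g\in\mathcal G_\Delta}\|g\|_\infty\to0$.

**Corollary 4.** *Suppose Assumptions 1–2 hold. Let $(\theta_\Delta,g_\Delta)$ minimize a loss of $J^\theta+g$ over $\Theta\times\mathcal G_\Delta$, up to $o(1)$. Every limit point of $\theta_\Delta$ minimizes $\mathrm{QV}(J^\theta)$ in each of the following cases:*

*(a) the loss is $\mathrm{MSBVE}_\Delta$ and $\sup_{g\in\mathcal G_\Delta}\mathrm{osc}_\Delta(g)=o(\sqrt\Delta)$;*

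*(b) the loss is $\mathrm H_\Delta$.*

Neither case restricts the size of $\mathcal G_\Delta$ or the spatial roughness of its members. Case (a) includes all time-independent corrections.

### 3.4 Bias Analysis

Without the condition in Corollary 4(a), the bias of the fitted parameter can be arbitrary.

**Theorem 5.** *Suppose Assumptions 1–2 hold. Let $J^\theta=u_0+\theta\phi$, with $u_0,\phi$ regular and $\theta$ in a compact interval $\Theta$. Assume that $\nabla\phi\not\equiv0$ and that $\nabla J^\theta\not\equiv0$ for every $\theta\in\Theta$. Fix any $\theta_0\in\Theta$, and let $R=R_\Delta\to\infty$ with $R\sqrt\Delta\to0$.*

*There are functions $g_\Delta$ satisfying (2) with $u=J^{\theta_0}$ such that, for small $\Delta$, every minimizer $(\hat\theta,\hat g)$ of $\mathrm{MSBVE}_\Delta(J^\theta+g)$ over $\Theta\times\{0,g_\Delta\}$ satisfies*
$$
|\hat\theta-\theta_0|^2\le C\,\frac{\log R}{R}.
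$$

Since $R$ may diverge arbitrarily slowly, the rate $o(\sqrt\Delta)$ in Corollary 4(a) cannot be replaced by any rate whose ratio to $\sqrt\Delta$ diverges.

## 4 Example: Linear Value Function

Consider the first example of Jiang et al. (2024),
$$
dX_t=dW_t+X_{t-}\,dN_t,\qquad T=1,\qquad J^\theta(t,x)=(\theta(1-t)+1)x .
$$
We do not condition on the number of jumps, which does not affect the target
$$
\mathrm{QV}(J^\theta)=\int_0^1(\theta(1-t)+1)^2dt=\frac{\theta^2}3+\theta+1 .
$$
On $\Theta=[-10,10]$, the MSBVE minimizer converges to $-3/2$, and the minimal loss converges to $1/(2\pi)$.

Apply Theorem 5 with $\theta_0=10$ and $R=\Delta^{-1/4}$. The learner is offered one optional smooth correction, of size at most $\Delta^{1/4}$, that preserves the terminal condition. The MSBVE minimizer now converges to $10$, which *maximizes* QV on $\Theta$, and the minimal loss tends to zero. Over the same enlarged family, the Huber minimizer still converges to $-3/2$.

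## 5 Conclusion

The insensitivity of bipower variation to isolated jumps can be exploited by the function being fitted. We determined the exact order of the resulting reduction in the loss and showed that it can move the fitted parameter anywhere. Slow variation in time prevents this, and so does a Huber loss, which has the same jump-free target.

Our results concern global minimizers. They do not say whether gradient descent finds the moving staircases. The sharp constant in Theorem 2 and the limiting loss at bounded $R$ also remain open.

## Appendix A. Proofs

We begin with two standard lemmas. Write $\varphi_a$ for the $N(0,a)$ density.

**Lemma 6** (Friedman, 1964, Chapter 1; Menozzi, Pesce and Zhang, 2021, Theorem 1.2 and Section 2.2). *Under Assumptions 1–2, the diffusion without jumps has a transition density $p(s,x;t,y)$ that is jointly continuous for $s<t$. For some $\alpha>0$,*
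$$
c\,e^{-\alpha|y-x|^2/(t-s)}\le(t-s)^{d/2}p(s,x;t,y)\le C .
$$
*Moreover, $\Delta^{d/2}p(t,x;t+\Delta,x+\sqrt\Delta z)-\varphi_{a(t,x)}(z)\to0$ as $\Delta\to0$, uniformly for $(t,x,z)$ in compact sets.*

The last statement is the leading term of the parametrix expansion. Restricting to paths with no jump in $(s,t]$ shows that the transition kernel of $X$ dominates $e^{-\lambda(t-s)}p(s,x;t,y)\,dy$. In particular, $\mathrm{QV}(u)>0$ whenever $\nabla u\not\equiv0$.

**Lemma 7.** *Suppose Assumption 1 holds and $u$ is regular. Write $\delta_i(u)=\xi_i+\zeta_i$, where $\xi_i=\int_{t_i}^{t_{i+1}}\nabla u^\top\sigma\,dW$. For $i\ne j$ and $v\ge\sqrt\Delta$,*
$$
E\xi_i^4\le C\Delta^2,\quad E|\zeta_i|\le C\Delta,\quad E|\zeta_i\xi_j|\le C\Delta^{3/2},\quad E|\zeta_i\zeta_j|\le C\Delta^2,\tag{3}
$$
$$
P(|\delta_i(u)|>v)\le2e^{-cv^2/\Delta}+C\Delta .\tag{4}
$$
*Furthermore, (1) holds and $\mathrm H_\Delta(u)\le\mathrm{QV}(u)+C\tau_\Delta$.*

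**Proof.** Conditionally on $N$, the process $W$ is still a Brownian motion. The integrand of $\xi_i$ is bounded, so $E[\xi_i^4\mid N]\le C\Delta^2$ and $P(|\xi_i|>v/2)\le2e^{-cv^2/\Delta}$.

Let $\nu_i=N_{t_{i+1}}-N_{t_i}$ and $X^*=1+\sup_t|X_t|$. Itô's formula gives $|\zeta_i|\le C(\Delta+\nu_i)X^*$. A jump multiplies $1+|X|$ by at most a constant. Between jumps, $|X|$ grows by at most the oscillation of $\int b\,dt+\int\sigma\,dW$ on $[0,T]$. Hence $E[(X^*)^2\mid N]\le C^{1+N_T}$. Independence of Poisson increments gives
$$
E[(\Delta+\nu_i)C^{N_T}]=O(\Delta),\qquad E[(\Delta+\nu_i)(\Delta+\nu_j)C^{N_T}]=O(\Delta^2).
$$
The conditional Cauchy–Schwarz inequality now yields (3). Also,
$$
P(|\zeta_i|>v/2)\le\lambda\Delta+P(X^*>c\Delta^{-1/2})\le C\Delta,
$$
which proves (4).

By (3), $\mathrm{MSBVE}_\Delta(u)=\sum_iE|\xi_{i-1}\xi_i|+O(\sqrt\Delta)$. The integrand of $\xi_i$ is uniformly continuous in time as an element of $L^2$. Freezing it at $t_{i-1}$ changes $\xi_{i-1}$ and $\xi_i$ by $o(\sqrt\Delta)$ in $L^2$, uniformly in $i$. This gives (1). Finally, $\psi_\tau(\xi+\zeta)\le\xi^2+2\tau|\zeta|$ and $E\sum_i\xi_i^2=\mathrm{QV}(u)$. ∎

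### Proof of Theorem 1

*Construction.* Put $\beta=1+\|\nabla u\|_\infty$ and
$$
v=C_0\sqrt{\Delta\log R},\qquad h=4(k+1)v,\qquad \eta=\frac{4\beta}R,\qquad m=\Big\lfloor\frac{R\sqrt\Delta}{2v}\Big\rfloor .
$$
Since $\Delta\le R^{-2}$, (4) allows us to fix $C_0\ge1$ so that $P(|\delta_i(u)|>v)\le CR^{-2}$. For $R_0$ large, we have $\eta\le1/4$, $h\le R\sqrt\Delta/2$ and $m\ge cR\sqrt\Delta/h$. Note that $nh^2=C\log R$.

Choose a smooth nondecreasing function $S$ with $S=0$ on $[0,1-\eta]$, $S(y+1)=S(y)+1$ and $S'\le2/\eta$. For $\omega\in[0,1]$, let
$$
Q_\omega(y)=h\big(S(y/h+\omega)-\omega\big).
$$
This function is constant on closed *plateaus* of length $(1-\eta)h$, separated by open *ramps* of length $\eta h$. We have $|Q_\omega(y)-y|\le h$. We also have $|Q_\omega(y)-Q_\omega(y')|\le h$ when $|y-y'|\le h$. Since $\int_0^1S'=1$,
$$
\int_0^1|Q_\omega(y)-Q_\omega(y')|\,d\omega=|y-y'| .\tag{5}
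$$
Averaging over the offset $\omega$ is the usual device of dithered quantization (Gray and Stockham, 1993).

Set $s_n=0$. Reading backward from $i=n-1$, let the increments $s_{i+1}-s_i$ repeat the following pattern: $m$ steps equal to $v$, then $k$ steps equal to $0$, then $m$ steps equal to $-v$, then $k$ steps equal to $0$. Call the zero steps *pauses*. There are at most $kn/m$ pauses, and $|s_i|\le R\sqrt\Delta/2$.

Define $g_n=0$ and
$$
g_i(x)=Q_\omega(u(t_i,x)+s_i)-u(t_i,x),\qquad i<n.
$$
Let $g(t,x)=\sum_i\chi((t-t_i)/\Delta)g_i(x)$, where $\chi$ is smooth, supported in $(-1/2,1/2)$, and $0\le\chi\le\chi(0)=1$. We have $|g_i-s_i|\le h$ and $|\nabla(u+g)|\le2\beta+2\beta/\eta\le R$. Thus (2) holds for every $\omega$. Writing $J_\omega=u+g$, we also have
$$
|\delta_i(J_\omega)|\le|\delta_i(u)|+3h .
$$

*Exceptional events and the last step.* For $i\ne j$ and any event $\mathcal E$, (3) and Hölder's inequality give
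$$
E\big[(|\delta_i(u)|+3h)(|\delta_j(u)|+3h)\,1_{\mathcal E}\big]\le Ch^2P(\mathcal E)^{1/2}+Ch\Delta .\tag{6}
$$
Here $h\Delta\le h^2/R$. For $0<j-i\le k$, let
$$
\mathcal E_{ij}=\{|\delta_l(u)|\le v\text{ for all }i\le l\le j\}.
$$
Its complement has probability at most $CR^{-2}$. By (6), these complements contribute at most $Cnh^2/R$ to $B^k_\Delta(J_\omega)$. The pairs with $j=n-1$ contribute at most $Ch^2\le C(\log R)/R$.

*The remaining terms.* Let $j\le n-2$ and $V_l=u(t_l,X_{t_l})+s_l$. On $\mathcal E_{ij}$, the points $V_i,\dots,V_{j+1}$ lie in an interval of length $2v(k+1)=h/2$. Hence $|\delta_i(J_\omega)|$ and $|\delta_j(J_\omega)|$ are at most $h$.

Suppose first that some $l\in\{i,j\}$ is a pause. By (5), the $\omega$-average of $|\delta_i(J_\omega)\delta_j(J_\omega)|$ is at most $h|\delta_l(u)|$, whose expectation is at most $Ch\sqrt\Delta$. There are at most $2k^2n/m$ such pairs, so their total is at most $Cnh^2/R$.

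Otherwise, steps $i$ and $j$ belong to the same run of $m$ steps, because different runs are separated by $k$ pauses. On $\mathcal E_{ij}$, the sequence $V_i,\dots,V_{j+1}$ is then monotone. The interval it spans is shorter than a plateau, so it meets at most one ramp. If both increments of $J_\omega$ are nonzero, that ramp meets both the segment from $V_i$ to $V_{i+1}$ and the segment from $V_j$ to $V_{j+1}$. It must then contain $V_{i+1}$, which happens for a set of $\omega$ of measure $\eta$. These pairs contribute at most $kn\eta h^2\le Cnh^2/R$ on average.

Altogether,
$$
\int_0^1B^k_\Delta(J_\omega)\,d\omega\le C\,\frac{\log R}R,\tag{7}
$$
so some deterministic $\omega$ satisfies the required bound. ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1 if $\epsilon_0\le1$. The lower bound rests on a deterministic inequality in one dimension.

**Lemma 8.** *Let $\alpha>0$ and $\kappa(z)=e^{-\alpha z^2}$. There are $c,R_0>0$, depending only on $\alpha$, with the following property. Let $K<\infty$, $\Lambda\le\infty$, $R=\min(K,\Lambda)\ge R_0$ and $m=\lceil K^2\rceil$. Let $f_0,\dots,f_m$ be $\Lambda$-Lipschitz Borel functions on $[-6K,6K]$ with $|f_i(x)-x|\le K$. Put*
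$$
e_i=\iiint_{[-6K,6K]^3}\kappa(y-x)\kappa(z-y)\,|f_i(y)-f_{i-1}(x)|\,|f_{i+1}(z)-f_i(y)|\,dx\,dy\,dz .
$$
*Then*
$$
\sum_{i=1}^{m-1}e_i\ge c\,mK\,\frac{\log R}R .
$$

**Proof.** *Step 1: preparation.* Clip the values of each $f_i$ to $[-3K,3K]$. This increases neither $e_i$ nor the Lipschitz constant. Now $f_i(x)=\pm3K$ for $\pm x\ge4K$, and we extend $f_i$ to $\mathbb R$ by these constants.

Define $\Gamma$ and $M$ by $\Gamma=R^{1/4}=e^{\alpha(M+1)^2}$. For $R_0$ large,
$$
32\le M\le K-1,\qquad M^2\ge c\log R,\qquad \Gamma^3M^2\le R.
$$
The constant tails give
$$
\int_{-5K}^{4K}\big(f_i(x+M)-f_i(x)\big)\,dx=6KM .\tag{8}
$$
Let
$$
F_i^\pm(x)=\int_{|z-x|\le M+1}\kappa(z-x)\,|f_{i\pm1}(z)-f_i(x)|\,dz .
$$
These functions vanish outside $[-5K,5K]$, and $\int F_i^+F_i^-\le e_i$.

Let $q(z)=\cos^2(\pi z/2)1\{|z|\le1\}$. This is an even $C^1$ probability density with $q\le1$ and $|q'|\le\pi\sqrt q$. Put $\bar f_i=q*f_i$. Comparing $q$ with $\kappa$ gives
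$$
|f_i(x)-\bar f_{i\pm1}(x)|\le e^\alpha F_i^\pm(x),\qquad
|f_i(x)-\bar f_{i\pm1}(y)|\le\Gamma F_i^\pm(x)\ \text{ if }|x-y|\le M.\tag{9}
$$
Steps 2 and 3 treat the case $R=K$. Step 4 treats the case $R=\Lambda$.

*Step 2: small bipower variation forces large squared increments.* Write $D_i(x,y)=f_{i+1}(y)-f_i(x)$ and
$$
A_i=\iint q(y-x)D_i(x,y)^2\,dx\,dy .
$$
Jensen's inequality gives $\|f_i-\bar f_{i+1}\|_2^2\le A_i$ and $\|f_i-\bar f_{i-1}\|_2^2\le A_{i-1}$. For $y=x+M$, (9) gives
$$
|f_i(y)-f_i(x)|\le|f_i-\bar f_{i+1}|(y)+|f_i-\bar f_{i-1}|(y)+\Gamma\min(F_i^+,F_i^-)(x).
$$
Square and integrate in $x$. By (8) and Cauchy–Schwarz, the left side gives at least $4KM^2$. The right side gives at most $3(A_{i-1}+A_i+\Gamma^2e_i)$. Since $\Gamma^2\le K$,
$$
KM^2\le A_{i-1}+A_i+Ke_i .\tag{10}
$$

*Step 3: bipower variation controls squared increments.* In the spirit of a Pohozaev identity, we use the position as a multiplier. Set
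$$
\Phi(x,y,z)=\frac{x+z}2\,\partial_y\big[q(y-x)q(z-y)\big],
$$
$$
Y_i=\iiint\Phi(x,y,z)\,D_{i-1}(x,y)D_i(y,z),\qquad
P_i=\iint\frac{x+y}2\,q'(y-x)D_i(x,y)^2 .
$$
The integrands here and below are bounded and vanish unless all variables lie in $[-5K,5K]$. In particular, $|Y_i|\le CKe_i$.

Because $q$ is a centered probability density,
$$
\int\Phi\,dy=0,\qquad
\int\Phi\,dz=\tfrac12q(y-x)+\tfrac{x+y}2q'(y-x),\qquad
\int\Phi\,dx=\tfrac12q(z-y)-\tfrac{y+z}2q'(z-y).
$$
Moreover,
$$
-2D_{i-1}(x,y)D_i(y,z)=D_{i-1}(x,y)^2+D_i(y,z)^2-\big(f_{i+1}(z)-f_{i-1}(x)\big)^2 .
$$
The last square does not depend on $y$, so it integrates to zero against $\Phi$. We obtain the exact identity
$$
-2Y_i=\tfrac12(A_{i-1}+A_i)+P_{i-1}-P_i .\tag{11}
$$

On the strip $|y-x|\le1$, the function $D_i$ is bounded by $6K$ and is supported on a set of area at most $20K$. Using $|q'|\le\pi\sqrt q$ and Cauchy–Schwarz, we get
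$$
|P_i|\le CK^{5/2}\sqrt{A_i}.
$$

Let $\chi_i=\min(i,m-i)/m$ and $w_i=(\chi_i^2+\chi_{i+1}^2)/2$. Then $|\chi_{i+1}^2-\chi_i^2|\le2\sqrt{w_i}/m$. Put
$$
\Sigma=\sum_{i=0}^{m-1}w_iA_i=\frac12\sum_{i=1}^{m-1}\chi_i^2(A_{i-1}+A_i).
$$
Multiply (11) by $\chi_i^2$ and sum by parts, using $\chi_0=\chi_m=0$. This gives
$$
\Sigma\le CK\sum_ie_i+\frac{CK^{5/2}}m\sum_i\sqrt{w_iA_i}
\le CK\sum_ie_i+\frac\Sigma2+\frac{CK^5}m .
$$
Since $m\ge K^2$, we conclude that $\Sigma\le CK\sum_ie_i+CKm$.

On the other hand, (10) gives $2\Sigma\ge cmKM^2-K\sum_ie_i$. Hence $cmM^2\le C\sum_ie_i+Cm$. For $R_0$ large, $\sum_ie_i\ge cm\log R$, which is the claim when $R=K$.

*Step 4: the case $R=\Lambda$.* Fix $i$, and write $f=f_i$ and $\Pi=F_i^+F_i^-$. For $y=x+M$, put $H=|f(y)-f(x)|$ and $I=\int_x^y\Pi$. We claim that
$$
H\le\frac M4+\frac{C\Lambda}{M^2}\,I+\Gamma^3M\big(\Pi(x)+\Pi(y)\big).\tag{12}
$$
We may assume $H>M/4\ge8$. For a nonnegative continuous function $G$, the Lipschitz bound implies
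$$
\Lambda\int_x^yG(f(z))\,dz\ge\Big|\int_{f(x)}^{f(y)}G(w)\,dw\Big| .\tag{13}
$$
There are three cases.

(i) Suppose $H\ge\Gamma M$. By (9), for $z\in[x,y]$,
$$
\Gamma^2\,\Pi(z)\ge|f(z)-\bar f_{i+1}(x)|\,|f(z)-\bar f_{i-1}(x)| .
$$
The absolute value of a monic quadratic has integral at least $cH^3$ over any interval of length $H$. By (13), $\Lambda I\ge c\Gamma^{-2}H^3\ge cM^2H$.

(ii) Suppose $H<\Gamma M$ and $\Pi\ge\Gamma^{-2}$ at $x$ or at $y$. Then the last term of (12) exceeds $H$.

(iii) Otherwise, $\min(F_i^+,F_i^-)<\Gamma^{-1}$ at both $x$ and $y$. By (9), one of the two functions $\bar f_{i\pm1}$ stays within $1$ of $f(x)$ throughout $[x,y]$. Likewise, one of them stays within $1$ of $f(y)$. Since $H>2$, these are different functions. The first bound in (9) then gives, for $z\in[x,y]$,
$$
e^{2\alpha}\,\Pi(z)\ge\big(|f(z)-f(x)|-1\big)_+\big(|f(z)-f(y)|-1\big)_+ .
$$
By (13), $\Lambda I\ge e^{-2\alpha}(H-2)^3/6\ge cM^2H$.

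This proves (12). Integrate it over $x\in[-5K,4K]$, and use (8) and $\Gamma^3M^2\le\Lambda$:
$$
6KM\le\frac94KM+\frac{C\Lambda}M\,e_i .
$$
Thus $e_i\ge cKM^2/\Lambda$ for every $i$. Summing proves the lemma. ∎

We now reduce Theorem 2 to Lemma 8. Relabel the coordinates and, if necessary, change the signs of $u$ and $J$. There is then a compact box $\mathcal B\subset(0,T)\times\mathbb R^d$, with nonempty interior, on which $\partial_1u\ge\gamma_0$ for some $\gamma_0\in(0,1]$. By Lemma 6, for times and states in $\mathcal B$, the law of three consecutive observations dominates the density
$$
c\,\Delta^{-d}\exp\big(-\alpha(|y-x|^2+|z-y|^2)/\Delta\big).\tag{14}
$$

Let $K=C_1\epsilon/\sqrt\Delta$, with $C_1\ge1$ chosen below, and let $m=\lceil K^2\rceil$. A *cell* is a product of $m+1$ consecutive grid times, an interval of length $12K\sqrt\Delta$ in the first coordinate, and a cube of side $\sqrt\Delta$ in the other coordinates. The cube is absent if $d=1$. For $\epsilon_0$ small, $\mathcal B$ contains at least
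$$
c\,(mK)^{-1}\Delta^{-1-d/2}\tag{15}
$$
disjoint cells.

Fix a cell with first time $t_j$ and spatial center $x^*$, and let $\gamma=\partial_1u(t_j,x^*)$. For $J\in\mathcal C(u,\epsilon,\Lambda)$ and points $y_0,\dots,y_m$ of the cube, define
$$
f_i(x)=\frac{J\big(t_{j+i},(x_1^*+\sqrt\Delta\,x,\ y_i)\big)-u(t_j,x^*)}{\gamma\sqrt\Delta},\qquad|x|\le6K .
$$
Since $m\le2K^2$ and $\sqrt\Delta\le\epsilon$, Taylor's formula gives
$$
|f_i(x)-x|\le\frac{\epsilon+C_2(\epsilon+K^2\Delta)}{\gamma_0\sqrt\Delta},
$$
where $C_2$ does not depend on $C_1$. Take $C_1=(2+C_2)/\gamma_0$ and $\epsilon_0\le(C_2C_1^2)^{-1}$. Then $|f_i(x)-x|\le K$, and $f_i$ is $C_1\Lambda$-Lipschitz. Lemma 8 applies with $C_1R$ in place of $R$.

Average its conclusion over independent uniform points $y_0,\dots,y_m$. By (14) and a change of variables, triples of observations in this cell contribute at least
$$
c\,\Delta^{-d}\cdot\Delta^{3d/2}\cdot\gamma^2\Delta\cdot mK\,\frac{\log R}R
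$$
to $\mathrm{MSBVE}_\Delta(J)$. Different cells correspond to different summands or to disjoint events. Multiplying by (15) gives the lower bound. ∎

### Proof of Theorem 3

At small scales, forward and backward steps have the same Gaussian law. This allows a Jensen argument of the kind used for convex nonlocal energies (Ponce, 2004).

Fix a small $\eta>0$. For $t\ge\eta$, define
$$
\rho(t,y)=e^{-\lambda\eta}\,E\,p(t-\eta,X_{t-\eta};t,y).
$$
By Lemma 6 and the stochastic continuity of $X$, this function is continuous and positive. The measure $\rho(t,y)\,dy$ has mass $e^{-\lambda\eta}$ and is dominated by the law of $X_t$.

Partition $[\eta,T]\times[-1/\eta,1/\eta]^d$ into finitely many boxes $I\times D$. In each box, let $\rho_*,a_*,w$ be the values of $\rho,a,\nabla u$ at the center. Put $\kappa(z)=\varphi_{a_*}(z)1\{|z|\le1/\eta\}$. If the partition is fine enough, the following two facts hold for all sufficiently small $\Delta$.

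First, by Lemma 6, whenever $t_{i\pm1}\in I$, the law of
$$
\Big(X_{t_i},\ \frac{X_{t_{i-1}}-X_{t_i}}{\sqrt\Delta},\ \frac{X_{t_{i+1}}-X_{t_i}}{\sqrt\Delta}\Big)
$$
dominates the density $(1-\eta)\rho_*1_D(x)\kappa(z')\kappa(z)$.

Second, whenever $t_i\in I$, the average $\mu_i(z)=|D|^{-1}\int_DJ_\Delta(t_i,x+\sqrt\Delta z)\,dx$ satisfies
$$
|\mu_i(z)-\mu_i(0)-\sqrt\Delta\,w\cdot z|\le\eta\sqrt\Delta\qquad\text{for }|z|\le1/\eta.\tag{16}
$$
For $u$ in place of $J_\Delta$, this holds with half the error by continuity of $\nabla u$. The difference $J_\Delta-u$ contributes $o(\sqrt\Delta)$, because it tends to zero locally uniformly and $D$ differs from its translate by a set of volume $O(\sqrt\Delta)$.

(a) Let
$$
F(x)=\int\kappa(z)\,|J_\Delta(t_i,x+\sqrt\Delta z)-J_\Delta(t_i,x)|\,dz.
$$
By hypothesis, replacing the first $t_i$ by $t_{i\pm1}$ changes this integral by at most $\eta\sqrt\Delta$ for small $\Delta$. The first fact, Jensen's inequality and (16) give
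$$
\begin{aligned}
E\big[|\delta_{i-1}(J_\Delta)\delta_i(J_\Delta)|\,1_D(X_{t_i})\big]
&\ge(1-\eta)\rho_*\int_D\big(F-\eta\sqrt\Delta\big)_+^2\,dx\\
&\ge(1-\eta)\rho_*|D|\Delta\Big(\int\kappa(z)|w\cdot z|\,dz-2\eta\Big)_+^2 .
\end{aligned}
$$
Sum over $i$ and over the boxes. Let $\Delta\to0$, then refine the partition, and finally let $\eta\to0$. The squared factor tends to $\frac2\pi w^\top a_*w$, uniformly over the possible values of $w$ and $a_*$. The mass omitted from the law of $X_t$ tends to zero for each $t>0$. This proves (a).

(b) Write $\psi=\psi_{\tau_\Delta}$. The first fact and Jensen's inequality give
$$
E\big[\psi(\delta_i(J_\Delta))1_D(X_{t_i})\big]\ge(1-\eta)\rho_*|D|\Big(\int\kappa\Big)\int\kappa(z)\,\psi\big(\mu_{i+1}(z)-\mu_i(0)\big)\,dz .
$$
Since $\psi$ is even and convex, $\psi(y)+\psi(y')\ge2\psi((y-y')/2)$. Pair $z$ with $-z$, and use (16) and $\tau_\Delta/\sqrt\Delta\to\infty$. For small $\Delta$, the last integral is at least
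$$
\Delta\int\kappa(z)\big(|w\cdot z|-\eta\big)_+^2\,dz .
$$
Passing to the limit as in (a) gives $\liminf\mathrm H_\Delta(J_\Delta)\ge\mathrm{QV}(u)$. Lemma 7 supplies the matching upper bound for $J_\Delta=u$. ∎

### Proof of Corollary 4

Suppose $\theta_\Delta\to\theta^*$ along a subsequence. Then $J^{\theta_\Delta}+g_\Delta\to J^{\theta^*}$ locally uniformly. In case (a), its time increments are locally $o(\sqrt\Delta)$. For every $\theta\in\Theta$, Theorem 3 and (1) give, along this subsequence,
$$
\tfrac2\pi\mathrm{QV}(J^{\theta^*})\le\liminf\mathrm{MSBVE}_\Delta(J^{\theta_\Delta}+g_\Delta)\le\lim\mathrm{MSBVE}_\Delta(J^\theta)=\tfrac2\pi\mathrm{QV}(J^\theta).
$$
Case (b) follows in the same way from Theorem 3(b). ∎

### Proof of Theorem 5

Use the construction in the proof of Theorem 1, with $u=J^{\theta_0}$ and $k=1$. Define
$$
Z(\omega)=E\sum_{i=1}^{n-2}|\delta_{i-1}(\phi)\delta_i(\phi)|\;1\{\delta_{i-1}(J_\omega)=\delta_i(J_\omega)=0\}.
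$$
On $\mathcal E_{i-1,i}$, the points $V_{i-1},V_i,V_{i+1}$ lie in an interval of length $h/2$. They belong to a single plateau for a set of $\omega$ of measure at least $1/2-\eta\ge1/4$. Inequality (6) also holds for $\phi$. By (1), for small $\Delta$,
$$
\int_0^1Z(\omega)\,d\omega\ge\frac14\Big(\mathrm{MSBVE}_\Delta(\phi)-C\frac{\log R}R\Big)\ge c .
$$
Comparing with (7), we find an $\omega$ such that
$$
\mathrm{MSBVE}_\Delta(J_\omega)<C\,\frac{\log R}R\,Z(\omega).\tag{17}
$$
In particular, $Z(\omega)>0$. Set $g_\Delta=J_\omega-J^{\theta_0}$.

Since $Z(\omega)\le\mathrm{MSBVE}_\Delta(\phi)\le C$, the loss at $(\theta_0,g_\Delta)$ tends to zero. By Theorem 3(a) and compactness, $\min_\theta\mathrm{MSBVE}_\Delta(J^\theta)$ stays bounded away from zero. Hence $\hat g=g_\Delta$ for small $\Delta$.

Finally, $J^{\hat\theta}+g_\Delta=J_\omega+(\hat\theta-\theta_0)\phi$. Keeping only the terms in which both increments of $J_\omega$ vanish, we obtain
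$$
(\hat\theta-\theta_0)^2Z(\omega)\le\mathrm{MSBVE}_\Delta(J^{\hat\theta}+g_\Delta)\le\mathrm{MSBVE}_\Delta(J_\omega).
$$
The theorem follows from (17). ∎
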